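# Total dual integrality with cross-free families and parity: a framework that includes matchings and matching forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 1984 Schrijver gave axioms under which total dual integrality follows by uncrossing, and asked whether they can be extended to cover matchings and matching forests. We give such an extension. The constraints are indexed by a partially ordered set, and an axiom on triples allows cross-free subsystems to be bidirected. Under an uncrossing axiom, the system becomes totally dual integral when the half-sums of its cross-free subsystems are added, rounded on a prescribed lower ideal of integer constraints. Crossing pairs that meet this ideal must either uncross with surplus at least 1 or lie in a monotone covering subsystem, and this restriction cannot be omitted. The theorem contains Schrijver's theorem, the Cunningham–Marsh theorem and the total dual integrality of the matching forest inequalities. It also gives totally dual integral descriptions for kernel systems with undirected edges and nonincreasing demands, and for the parity problem of strictly submodular functions.

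*Key words:* Total Dual Integrality, Cross-Free Family, Bidirected Graph, Matching, Matching Forest, Kernel System, Polymatroid Parity.

## 1. Introduction

Consider a finite system of inequalities $s_i(x)\ge 0$, where each $s_i$ is an affine function whose linear part has integer coefficients. The system is *totally dual integral* if, for every integer vector $w$ such that $wx$ has a minimum $\mu$ over it, there are nonnegative integers $y_i$ with

$$wx-\mu=\sum_i y_is_i(x)\quad\text{for all }x. \tag{1}$$

If the constant terms are integers too, then each nonempty face of the polyhedron contains an integer point (Edmonds and Giles [6]). We call an inequality *superfluous* if its left side is a nonnegative integer combination of other left sides plus a nonnegative constant. Deleting it preserves total dual integrality.

Schrijver [18] united the theorems on submodular flows, kernel systems and lattice polyhedra in one scheme. There an optimal dual solution is uncrossed, and the remaining rows form a network matrix. He asked whether the scheme can be put in order-theoretic terms, and whether it can be made to yield the theorem of Cunningham and Marsh [5] on matchings and its analogue for the matching forests of Giles [11]. He later proved that analogue by a separate exchange argument [20].

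Several nearby cases are known. For bidirected matrices one round of parity cuts gives the integer hull (Edmonds and Johnson [7]). This extends to integral binet matrices [2] and to matroid parity in laminar matroids (Kaparis, Letchford and Mourtos [13]). These results involve no crossing constraints. Gijswijt and Pap [10] allow crossing constraints but no parity cuts, and prove total dual half-integrality for fractional matroid matching. Path-matchings and even factors [4, 22] combine matchings with matroids in specific models. For recent results in other directions see [1] and [17].

We here give one theorem that contains Schrijver's theorem together with the theorems on matchings and matching forests. The main difficulty is that parity cuts and crossing submodular constraints together express matroid parity, which is intractable in the oracle model [12, 16]. We isolate two local conditions, strictness and monotonicity, under each of which the two are compatible. Constraints that satisfy neither may still be present, but they take no part in the rounding.

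The proof uses several known ideas. Uncrossing is as in [6, 18], and the role of half-sums goes back to Schrijver and Seymour [21]. Taking differences along a chain or a laminar family occurs in [10, 13]. Lemma 2 adapts the familiar analysis of blossoms in optimal dual solutions (cf. [5, 7]) to the case where only some nodes have a parity. The recursion in Lemma 4 is the greedy procedure of Frank [8, 9]. Reducing slacks modulo 2 is standard in the study of $\{0,\frac12\}$-cuts [3, 15].

## 2. Total dual integrality from cross-free half-sums

Let $(\mathscr C,\le)$ be a finite partially ordered set. Let $\perp$ ('disjoint') be a symmetric irreflexive relation on $\mathscr C$ such that $R\le S\perp T$ implies $R\perp T$. Two members *cross* if they are neither comparable nor disjoint, and a subfamily is *cross-free* if no two of its members cross.

Two members with a common lower bound are not disjoint. Hence a cross-free family $\mathscr F$ is a rooted forest, in which the *children* of $S$ are the maximal members of $\mathscr F$ strictly below $S$.

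Let $f:\mathscr C\to\mathbb R$, $g:\mathscr C\to\mathbb Z^n$ and $\sigma:\mathscr C\to\{\pm1\}$, and put $h(S):=\sigma(S)g(S)$. Let $b\in(\mathbb R\cup\{-\infty\})^n$ and $c\in(\mathbb R\cup\{\infty\})^n$, with $b\le c$. We study the system

$$b\le x\le c,\qquad h(S)x\ge f(S)\quad(S\in\mathscr C). \tag{2}$$

Its *constraints* are the members of $\mathscr C$ and the finite bounds. We denote the lower and upper bound on $x_j$ by $j^-$ and $j^+$. The slack of constraint $i$ is written $s_i(x)=a_ix-f_i$. The set $\{x\mid b\le x\le c\}$ is the *box*.

For cross-free $\mathscr F$ and $S\in\mathscr F$, let $\partial_{\mathscr F}g(S)$ be $g(S)$ minus the sum of $g(T)$ over the children $T$ of $S$. The first condition is:

**(3)** For each cross-free $\mathscr F$ with $|\mathscr F|\le3$ and each $j$, we have $\sum_{S\in\mathscr F}|\partial_{\mathscr F}g(S)_j|\le2$.

Next we choose $\mathscr M\subseteq\mathscr P\subseteq\mathscr C$ and $J\subseteq K\subseteq\{1,\dots,n\}$, any of which may be empty. The pair $\mathscr P,K$ specifies where rounding takes place:

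**(4)** If $R\le S\in\mathscr P$, then $R\in\mathscr P$. For $S\in\mathscr P$, the number $f(S)$ is an integer and $h(S)_j=0$ for $j\notin K$. For $j\in K$, the bounds $b_j$ and $c_j$ are integer or infinite.

The members of $\mathscr P$ and the finite bounds on coordinates in $K$ are the *parity constraints*. The pair $\mathscr M,J$ specifies a monotone covering subsystem:

**(5)**

- (a) Let $j\in J$. Then $b_j=0$ and $c_j=\infty$. Moreover $h(S)_j=0$ for $S\notin\mathscr M$, $h(S)_j=g(S)_j\in\{0,1\}$ for $S\in\mathscr M$, and $h(S)_jh(T)_j=0$ if $S\perp T$.
- (b) If $S\le T$ in $\mathscr M$, then $s_S(x)\le s_T(x)$ for each $x$ in the box that vanishes on $J$.

Finally we fix a function $\varphi:\mathscr C\to\mathbb R_+$ and require:

**(6)** For each crossing pair $S,T$ there are $R_1,\dots,R_k\in\mathscr C$ ($k\ge0$, repetition allowed) such that
$$\Delta:=s_S+s_T-s_{R_1}-\dots-s_{R_k}$$
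is nonnegative on the box and at least one of the following holds:

- (a) $S,T\notin\mathscr P$, and $\varphi(R_1)+\dots+\varphi(R_k)<\varphi(S)+\varphi(T)$;
- (b) $S,T\notin\mathscr M$, $\Delta\ge1$ on the box, and if $S,T\in\mathscr P$ then $R_1,\dots,R_k\in\mathscr P$;
- (c) $S,T,R_1,\dots,R_k\in\mathscr M$, $k\ge1$, $R_1<S$ and $R_1<T$.

For a set $I$ of constraints put $s_I:=\sum_{i\in I}s_i$. Call $I$ *halvable* if $I\cap\mathscr C$ is cross-free and the linear part of $s_I$ has even coefficients. Put $p(I):=1$ if $I$ consists of parity constraints and $s_I(0)$ is odd, and $p(I):=0$ otherwise. The *half-sums* are the inequalities

$$\tfrac12\bigl(s_I(x)-p(I)\bigr)\ge0\qquad(I\text{ halvable}). \tag{7}$$

**Theorem.** *If (3), (4), (5) and (6) hold, then the system consisting of (2) and (7) is totally dual integral.*

The two corollaries have the same hypotheses.

**Corollary 1.** *If $f$ and the finite bounds are integer, then each nonempty face of the polyhedron (2), (7) contains a half-integer point. If $\mathscr P=\mathscr C$ and $K=\{1,\dots,n\}$, then this polyhedron is the convex hull of the integer solutions of (2).*

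Indeed, in the first case all constant terms are half-integers, and we apply the Edmonds–Giles theorem to $2x$. In the second case they are integers, and each integer solution of (2) satisfies (7).

**Corollary 2.** *If the rows $h(S)$ of each cross-free family form a totally unimodular matrix, then (2) itself is totally dual integral.*

Indeed, by Ghouila-Houri's criterion [19, Theorem 19.3], a halvable set $I$ splits into $I_1$ and $I_2$ such that the linear parts of $s_{I_1}$ and $s_{I_2}$ differ by a $\{0,\pm1\}$-vector. This vector is even, and hence zero. If $s_{I_1}(0)\le s_{I_2}(0)$, then the left side of (7) is $s_{I_1}$ plus a nonnegative constant. So all half-sums are superfluous.

**Remark.** Let $\mathscr C$ consist of nonempty subsets of a set $V$, with inclusion and ordinary disjointness. Then cross-free means laminar, and two kinds of column satisfy (3).

The first is $g(S)_j=\sum_{v\in S}D_{vj}$, where the $D_{vj}$ are integers with $\sum_v|D_{vj}|\le2$. Here $\partial_{\mathscr F}g(S)_j$ is the sum over those $v\in S$ that lie in no child of $S$. Undirected edges are of this kind.

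The second is $g(S)_j=1$ if a given arc enters $S$, and $g(S)_j=0$ otherwise. Here the members entered by the arc form a path in the forest, running towards a root.

The proof of the Theorem needs four lemmas.

**Lemma 1.** *The inequality in (3) holds for cross-free families of any size.*

**Proof.** Fix $j$ and take a smallest counterexample $\mathscr F$, so that $|\mathscr F|\ge4$. No term of the sum is zero, since deleting a member with zero term leaves the other terms unchanged. Deleting a maximal member also leaves the other terms unchanged. This gives a smaller family whose sum is at least $|\mathscr F|-1\ge3$, a contradiction. □

In the next lemma $B$ is a $\{0,\pm1\}$-matrix with at most two nonzero entries in each column. We call its rows *nodes*, its columns *edges*, and the rows in which a column is nonzero the *ends* of that edge. By $\delta(U)$ we denote the set of edges with exactly one end in $U$, and $\chi$ denotes an incidence vector.

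**Lemma 2.** *Let $\beta$ be a real vector on the nodes that is integer on a set $N_0$. Let $\mathscr O:=\{U\subseteq N_0\mid\beta(U)\text{ is odd}\}$, and let $\gamma$ be an integer vector on the edges. If*

$$\max\Bigl\{y\beta+\sum_{U\in\mathscr O}z_U\Bigm| z\ge0,\ yB+\sum_{U\in\mathscr O}z_U\chi^{\delta(U)}\le\gamma\Bigr\} \tag{8}$$

*exists, then it is attained by half-integer $y$ and $z$.*

**Proof.** Among the optimal solutions, choose one that minimizes $\sum z_U|U|$ and, subject to this, maximizes $\sum z_U|U|^2$. Both are bounded linear programs. Let $\mathscr U$ be the support of $z$. An edge is *tight* if its inequality in (8) holds with equality.

The family $\mathscr U$ is laminar. Otherwise let $U,W\in\mathscr U$ be intersecting and incomparable. Either $U\cap W$ and $U\cup W$ are in $\mathscr O$, or $U\setminus W$ and $W\setminus U$ are. Moving a small amount from $U$ and $W$ to that pair preserves feasibility and optimality, and contradicts our choice.

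The *parts* of $U\in\mathscr U$ are the maximal members of $\mathscr U$ properly contained in $U$, and the nodes of $U$ lying in none of these. For a part $P$, let $B_P$ be row $v$ of $B$ if $P$ is a node $v$, and let $B_P:=\chi^{\delta(P)}$ if $P\in\mathscr U$. A *link* is a tight edge with ends in two different parts of $U$.

*The links connect all parts of $U$.* Otherwise $U$ splits into two nonempty sets with no tight edge between them. One of them is in $\mathscr O$, and moving a small amount from $U$ to it decreases $\sum z_U|U|$.

*There are no signs $\tau_P=\pm1$ such that $\sum_P\tau_PB_P$ vanishes on all links.* Suppose there are. Each part has a variable in (8), with objective coefficient $\beta_v$ or $1$. The $\tau$-signed sum of these coefficients is congruent to $\beta(U)$ modulo 2. After replacing $\tau$ by $-\tau$ if necessary, it is at least 1.

Add $\varepsilon\tau_P$ to the variable of each part $P$, and subtract $\varepsilon$ from $z_U$. The left side in (8) does not increase on $\delta(U)$, and it is unchanged on all other tight edges. So for small $\varepsilon>0$ the new solution is optimal. The sum $\sum z_U|U|$ decreases, unless all parts belong to $\mathscr U$ and have sign $+1$. In that case there are at least two parts, so there is a link, and $\sum_P\tau_PB_P$ equals 2 on it. Either way we have a contradiction.

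We now prove by induction on $|U|$ that, for $U\in\mathscr U$, all $y_v$ with $v\in U$ and all $z_W$ with $W\subsetneq U$ are half-integers, and that for some $\eta_U\in\{0,\frac12\}$,

$$y_v+\sum_{W:\ v\in W\subsetneq U}z_W\equiv\eta_U\pmod1\qquad(v\in U). \tag{9}$$

Put $\alpha_P:=y_v$ if the part $P$ is a node $v$, and $\alpha_P:=\eta_P+z_P$ if $P\in\mathscr U$. A half-integer is congruent to its negative modulo 1. So, by induction, the equation of a link $e$ between parts $P$ and $Q$ gives
$$\alpha_PB_P(e)+\alpha_QB_Q(e)\equiv0\pmod 1.$$
Choose signs $\tau$ such that $\sum_P\tau_PB_P$ vanishes on a spanning tree of links. Then $\alpha_P\equiv\tau_P\alpha$ for some $\alpha$ and all $P$. On some other link the sum is $\pm2$, whence $2\alpha\equiv0$. So all $\alpha_P$ are congruent to one half-integer, which completes the induction step.

Now regard the maximal members of $\mathscr U$, and the nodes outside them, as parts, and define $\alpha_P$ as before. Let these $\alpha_P$ vary, and fix all other variables, which are half-integers. By (9), the conditions of (8) that involve $\alpha$ take the form
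$$\pm\alpha_P\le m\quad\text{or}\quad\pm\alpha_P\pm\alpha_Q\le m,$$
with $m$ integer. Here $P=Q$ is allowed, so that $z_P\ge0$ reads $-2\alpha_P\le-2\eta_P$.

For $0\le\theta<1$, the map $t\mapsto\frac12(\lfloor t+\theta\rfloor+\lceil t-\theta\rceil)$ is odd and nondecreasing, and commutes with integer translations. Applying it to all $\alpha_P$ therefore preserves these conditions. Its average over $\theta$ is $t$, so some $\theta$ gives a half-integer optimal solution. □

**Lemma 3.** *If $\mathscr C$ is cross-free and (3) and (4) hold, then the system (2), (7) is totally dual integral.*

**Proof.** Let $w$ be integer, and let $x^*$ attain the minimum $\mu$ of $wx$. We may assume that all bounds are finite. To see this, replace each infinite bound by an integer bound whose slack at $x^*$ exceeds 1. All new inequalities, including the new half-sums, are strict at $x^*$. So $x^*$ remains optimal, and no new inequality can occur in (1).

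The slacks $\xi_i=s_i(x)$ satisfy

$$\begin{aligned}
\xi_{j^-}+\xi_{j^+}&=c_j-b_j &&(j=1,\dots,n),\\
\sigma(S)(\xi_S+f(S))-\sum_{T\text{ child of }S}\sigma(T)(\xi_T+f(T))&=\partial_{\mathscr C}g(S)\,x&&(S\in\mathscr C).
\end{aligned} \tag{10}$$

By Lemma 1, each $x_j$ occurs at most twice on the right, a term $\pm2x_j$ counting twice. Substitute $b_j+\xi_{j^-}$ for the first occurrence and $c_j-\xi_{j^+}$ for the second. We obtain a system $B\xi=\beta$, with $B$ as in Lemma 2. Its nodes are the coordinates and the members of $\mathscr C$, and its edges are the constraints. Its solutions are exactly the vectors $s(x)$: put $x_j:=b_j+\xi_{j^-}$ and use induction up the forest.

Let $N_0:=\mathscr P\cup K$. By (4), $\beta$ is integer on $N_0$, and each edge with an end in $N_0$ is a parity constraint. Adding the equations of a set $U\subseteq N_0$ modulo 2 shows that $\delta(U)$ is halvable and that $p(\delta(U))\equiv\beta(U)\pmod 2$.

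Conversely, each halvable set $I$ of parity constraints equals $\delta(U)$ for some $U\subseteq N_0$. Put $S$ in $U$ if an odd number of members $T\ge S$ belong to $I$. These $S$ are in $\mathscr P$, by (4), and $\delta(U)$ agrees with $I$ on $\mathscr C$. Next decide, for each $j\in K$, whether $j\in U$, so that $\delta(U)$ agrees with $I$ on $j^-$. The symmetric difference of $I$ and $\delta(U)$ is then halvable and contains only upper bounds. So it is empty.

Half-sums with $p(I)=0$ follow from (2). Hence (2), (7) is equivalent to
$$\xi\ge0,\qquad B\xi=\beta,\qquad \xi(\delta(U))\ge1\quad(U\in\mathscr O).$$
Let $\gamma_{j^-}:=w_j$ and let $\gamma$ be zero elsewhere, so that $\gamma\xi=wx-wb$. The dual of minimizing $\gamma\xi$ is (8). Take a half-integer optimal solution, and let $r_i\ge0$ be the slack of edge $i$ in (8). With $I:=\{i\mid r_i\notin\mathbb Z\}$ we obtain

$$wx-\mu=\sum_i\lfloor r_i\rfloor s_i(x)+\sum_{U\in\mathscr O}2z_U\cdot\tfrac12\bigl(s_{\delta(U)}(x)-1\bigr)+\tfrac12s_I(x). \tag{11}$$

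All other terms have integer linear part, so $I$ is halvable. All terms vanish at $x^*$, so $p(I)=0$. Thus (11) has the form (1). □

Call a vector *admissible* if it lies in the box and is integer on $K$.

**Lemma 4.** *Let $w$ be an integer vector that is nonnegative on $J$. There is a cross-free $\mathscr L\subseteq\mathscr M$ with the following property. Each admissible vector satisfying the constraints in $\mathscr L$ can be changed on $J$, without increasing $wx$, into an admissible vector satisfying all constraints in $\mathscr M$.*

**Proof.** In this proof all members are taken from $\mathscr M$, so crossing pairs satisfy (6)(c). Put $J(S):=\{j\in J\mid h(S)_j=1\}$. Letting $x_j\to\infty$ in (6) gives

$$\chi^{J(R_1)}+\dots+\chi^{J(R_k)}\le\chi^{J(S)}+\chi^{J(T)}. \tag{12}$$

By (3), if $S<T<U$ then $J(S)\cap J(U)\subseteq J(T)$.

Let $\mathscr M^\circ$ consist of those $S$ with $J(R)\ne\emptyset$ for all $R\le S$. Define integers $u^\circ(S)$ on $\mathscr M^\circ$ recursively by

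$$u^\circ(S):=\min_{j\in J(S)}\Bigl(w_j-\sum_{R<S,\ j\in J(R)}u^\circ(R)\Bigr). \tag{13}$$

*Claim.* Let $q:\mathscr M\to\mathbb R$ be nonincreasing, with $q(S)+q(T)\le q(R_1)+\dots+q(R_k)$ for each crossing pair. Let $\mathscr D\subseteq\mathscr M^\circ$ be a lower ideal of $\mathscr M$, with $q\ge0$ on $\mathscr D$ and $q\le0$ elsewhere. Then the restriction of $u^\circ$ to $\mathscr D$ has cross-free support and attains

$$\max\Bigl\{\sum_{S\in\mathscr D}u(S)q(S)\Bigm|u\ge0,\ \sum_{S\in\mathscr D,\ j\in J(S)}u(S)\le w_j\ \ (j\in J)\Bigr\}. \tag{14}$$

To prove this, note that the feasible region is nonempty and compact. Let $u$ be the optimal solution that is lexicographically largest with respect to a linear extension of $\le$. Its support is cross-free. Otherwise we move a small amount from a crossing pair to those of $R_1,\dots,R_k$ that lie in $\mathscr D$. This preserves optimality, by (12) and the assumptions on $q$. It is a lexicographic increase, since $R_1\in\mathscr D$ precedes both members of the pair.

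Say that $j\in J(S)$ is *saturated at $S$* if $\sum_{R\le S,\ j\in J(R)}u(R)=w_j$. If each $S\in\mathscr D$ has a saturated coordinate, then $u$ satisfies (13) and the Claim follows. So suppose that $S$ is a minimal member without one.

No $T$ in the support crosses $S$. For otherwise, by (12), a coordinate saturated at $R_1$ lies in $J(S)$ or in $J(T)$. In the first case it is saturated at $S$, and in the second case $u$ is infeasible. By (5)(a), each $T$ in the support with $J(T)\cap J(S)\neq\emptyset$ is therefore comparable with $S$.

If no member of the support is strictly above $S$, we can increase $u(S)$. Otherwise the members strictly above $S$ in the support form a chain. Let $T$ be the least of them, and move a small amount from $T$ to $S$. This is feasible, since a coordinate in $J(S)\setminus J(T)$ lies in no $J(U)$ with $U\ge T$ and is not saturated at $S$. In both cases the solution stays optimal and increases lexicographically. This proves the Claim.

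Taking $q=0$ and $\mathscr D=\mathscr M^\circ$, we see that $u^\circ$ is feasible and has cross-free support. Let $\mathscr L$ consist of this support and the minimal members of $\mathscr M\setminus\mathscr M^\circ$. Each such minimal member $S$ has $J(S)=\emptyset$. If it crossed some $T\in\mathscr L$, then $R_1\in\mathscr M^\circ$, and a coordinate saturated at $R_1$ would lie in $J(T)$. Then $J(T)\ne\emptyset$, so $u^\circ(T)>0$, contradicting feasibility. Hence $\mathscr L$ is cross-free.

Let $\bar x$ be admissible and satisfy the constraints in $\mathscr L$. Let $\bar x^0$ arise from $\bar x$ by setting the coordinates in $J$ to zero. Put $q(S):=-s_S(\bar x^0)$, an integer, and $\mathscr D:=\{S\mid q(S)>0\}$. By (5)(b) and (6), $q$ is as in the Claim. Moreover $q\le0$ on the minimal members of $\mathscr M\setminus\mathscr M^\circ$, so $\mathscr D\subseteq\mathscr M^\circ$.

The Claim holds for every nonnegative integer objective on $J$. Hence the system
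$$x_j\ge0\quad(j\in J),\qquad x(J(S))\ge q(S)\quad(S\in\mathscr D)$$
is totally dual integral. So it has an integer solution of cost
$$\sum_{S\in\mathscr D}u^\circ(S)q(S)\le\sum_{S\in\mathscr D}u^\circ(S)\,\bar x(J(S))\le\sum_{j\in J}w_j\bar x_j .$$
Substituting this solution for the coordinates of $\bar x$ in $J$ gives the required vector. □

**Proof of the Theorem.** Let $w$ be an integer vector for which the minimum $\mu$ of $wx$ over (2), (7) exists. We shall find a cross-free $\mathscr F\subseteq\mathscr C$ whose constraints, with the bounds and their half-sums, give the same minimum. Lemma 3 then finishes the proof.

For $v\in\{0,1\}^n$, let $\pi_i(v)\in\{0,1\}$ be the residue of $s_i(v)$ modulo 2 if $i$ is a parity constraint. For other constraints put $\pi_i(v):=0$. Consider the linear program

$$\min\Bigl\{wx\Bigm|\lambda\ge0,\ \sum_v\lambda_v=1,\ s_i(x)\ge\sum_v\lambda_v\pi_i(v)\text{ for all }i\Bigr\}. \tag{15}$$

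If $I$ is halvable and $p(I)=1$, then $\sum_{i\in I}\pi_i(v)\ge1$ for each $v$. So each feasible $x$ satisfies (2) and (7), and (15) is either infeasible or has value at least $\mu$. Its dual is feasible, since $w$ is a nonnegative combination of the $a_i$. By duality there is a vector $u\ge0$ with

$$\sum_iu_ia_i=w,\qquad\sum_iu_i\bigl(f_i+\pi_i(v)\bigr)\ge\mu\quad\text{for all }v\in\{0,1\}^n. \tag{16}$$

Choose $u$ so as to maximize $\sum_iu_if_i$, which is at most $\mu$, and subject to this to minimize $\sum_{S\in\mathscr C}u_S\varphi(S)$.

We show that each crossing pair $S,T$ in the support of $u$ lies in $\mathscr M$. If not, then (6)(a) or (6)(b) holds. Let $\kappa\ge0$ be the minimum of $\Delta$ on the box. Since $\Delta$ has integer linear part,

$$s_S+s_T=s_{R_1}+\dots+s_{R_k}+\sum_im_is_i+\kappa. \tag{17}$$

Here $i$ runs over the bounds, the $m_i$ are nonnegative integers, and $m_i>0$ only if the corresponding variable occurs in $\Delta$. We claim that for each $v$,

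$$\pi_S(v)+\pi_T(v)\le\pi_{R_1}(v)+\dots+\pi_{R_k}(v)+\sum_im_i\pi_i(v)+\kappa. \tag{18}$$

In case (a) the left side is 0. In case (b) the right side is at least 1, so we need only consider a left side equal to 2. Then $S,T\in\mathscr P$. Hence all constraints occurring in (17) are parity constraints, and $\kappa$ is an integer. By (17) the right side of (18) is then even, and so it is at least 2.

Decrease $u_S$ and $u_T$ by a small $\varepsilon>0$. Add $\varepsilon$ to each of $u_{R_1},\dots,u_{R_k}$, and $\varepsilon m_i$ to each bound $i$. By (17), $\sum u_ia_i$ is unchanged and $\sum u_if_i$ increases by $\varepsilon\kappa$. By (18), condition (16) is preserved. Either $\kappa>0$, or we are in case (a) and $\sum u_S\varphi(S)$ decreases. Both contradict the choice of $u$.

So $\mathscr G:=\{S\in\mathscr C\setminus\mathscr M\mid u_S>0\}$ is cross-free. For $j\in J$, the variable $x_j$ has a nonnegative coefficient in every inequality, so $w_j\ge0$. Take $\mathscr L$ as in Lemma 4. By (6), members of $\mathscr M$ cross only members of $\mathscr M$. Hence $\mathscr F:=\mathscr G\cup\mathscr L$ is cross-free.

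Let $x$ satisfy the bounds, the constraints in $\mathscr F$ and their half-sums. Apply Lemma 3 to $\mathscr F\cap\mathscr P$ and the coordinates in $K$. That system has integer constant terms, so its polyhedron is the convex hull of its integer points. Hence $x$ is a convex combination $\sum_l\lambda_lx^l$ of admissible vectors satisfying the constraints in $\mathscr F\cap\mathscr P$.

By Lemma 4, change each $x^l$ into $\hat x^l$, and put $\hat x:=\sum_l\lambda_l\hat x^l$. These changes do not affect the slacks of $\mathscr G$. Let $v^l\in\{0,1\}^n$ agree with $\hat x^l$ modulo 2 on $K$.

Suppose $u_i>0$. If $i$ is a parity constraint, then $s_i(\hat x^l)$ is a nonnegative integer of parity $\pi_i(v^l)$. For any other such $i$ we have $s_i(\hat x)\ge0$. So (16) gives
$$wx\ge w\hat x=\sum_iu_i\bigl(f_i+s_i(\hat x)\bigr)\ge\sum_l\lambda_l\sum_iu_i\bigl(f_i+\pi_i(v^l)\bigr)\ge\mu .$$
The system of $\mathscr F$ is a subsystem of (2), (7), so its minimum equals $\mu$. By Lemma 3 it yields an identity (1). □

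## 3. Applications

Applications I and III recover known theorems. To our knowledge II, V and VI are new, as is IV when arcs are present.

I. *Schrijver's theorem* [18]. There $\mathscr C$ is a family of subsets of a set $V$ and $h(S)\in\{0,\pm1\}^n$. Reversing the inequalities brings the system into the form (2). We may assume that it is feasible. The axioms of [18] force $h(\emptyset)=h(V)=0$, so these two sets may be dropped, also from the lists $R_1,\dots,R_k$.

Fix $v_0\in V$. Put $\hat S:=S$ and $\sigma(S):=1$ if $v_0\notin S$, and $\hat S:=V\setminus S$ and $\sigma(S):=-1$ otherwise. Order the members by inclusion of the $\hat S$, placing $S$ below $V\setminus S$ if $v_0\notin S$. Let $S\perp T$ if $\hat S\cap\hat T=\emptyset$. Then crossing has the same meaning as in [18].

For each column of $g=\sigma h$, axiom (2) of [18] gives the following:

- nonzero entries are equal on comparable members and opposite on disjoint members;
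- if $S<T$, if $T<U$ or $T\perp U$, and if the entries at $S$ and $U$ are nonzero, then so is the entry at $T$.

Inspection of the forests on at most three members now gives (3).

Take $\mathscr P,\mathscr M,K,J$ empty. Number the sets $S_1,S_2,\dots$ compatibly with inclusion, and let $\varphi(S_i):=1-3^{-i}$. Axiom (3) of [18] replaces a crossing pair by two sets, one of which precedes both members of the pair. This gives (6)(a). Cross-free families have totally unimodular matrices, as shown in [18], so Corollary 2 gives the theorem of [18]. All applications listed there are therefore included.

II. *Kernel systems with edges.* Let $(V,E,A)$ be a loopless mixed graph, in which an edge in $E$ may have one end or two. Let $\mathscr C$ be a family of nonempty subsets of $V$, and let $f:\mathscr C\to\mathbb Z$. Suppose that for intersecting $S,T\in\mathscr C$ the sets $S\cap T$ and $S\cup T$ are in $\mathscr C$, and that
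$$f(S)+f(T)\le f(S\cap T)+f(S\cup T).$$
Suppose also that $f(S)\ge f(T)$ whenever $S\subseteq T$. Consider

$$x\ge0,\qquad x(\delta^{\rm in}_A(S))+\sum_{e\in E}|e\cap S|\,x_e\ge f(S)\quad(S\in\mathscr C). \tag{19}$$

For $E=\emptyset$ this is a kernel system of Frank [8]. For each collection $\mathscr S$ of pairwise disjoint members of $\mathscr C$, with union $U$, add the inequality

$$\sum_{e\in E:\ e\cap U\ne\emptyset}x_e+\sum_{S\in\mathscr S}x(\delta^{\rm in}_A(S))\ge\Bigl\lceil\tfrac12\sum_{S\in\mathscr S}f(S)\Bigr\rceil. \tag{20}$$

*The system (19), (20) is totally dual integral, and it describes the convex hull of the integer solutions of (19).*

To see this, take $\sigma\equiv1$, $\mathscr M=\mathscr P=\mathscr C$, $J=A$ and $K=E\cup A$. Condition (3) holds by the Remark, (4) and (5) are immediate, and (6)(c) holds with $R_1=S\cap T$ and $R_2=S\cup T$. Write $h(\mathscr F)$ and $f(\mathscr F)$ for sums over $\mathscr F$. The half-sums are
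$$\lceil h(\mathscr F)/2\rceil x\ge\lceil f(\mathscr F)/2\rceil\qquad(\mathscr F\text{ laminar}),$$
with rounding taken coordinatewise. If the members of $\mathscr F$ are pairwise disjoint, this is (20).

Otherwise some minimal $S\in\mathscr F$ has a parent $T$. Let $\mathscr F':=\mathscr F\setminus\{S,T\}$. A coordinate with $h(S)_j>h(T)_j$ is an arc that enters $S$ and no other member of $\mathscr F$. Together with $f(S)\ge f(T)$, this gives
$$\lceil h(\mathscr F)/2\rceil\ge h(S)+\lceil h(\mathscr F')/2\rceil,\qquad\lceil f(\mathscr F)/2\rceil\le f(S)+\lceil f(\mathscr F')/2\rceil .$$
So, by induction on $|\mathscr F|$, these half-sums are superfluous.

III. *Matching forests and matchings.* In II let $\mathscr C$ consist of all nonempty subsets of $V$, and let $f\equiv1$. The constraint of $S$ in (19) is superfluous, by (20) for $\mathscr S=\{S\}$. What remains is the system of Király and Yokoi [14] for mixed edge covers, without its upper bounds.

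Now let all edges of $E$ have two ends, and add a one-ended edge with variable $t_v$ at each vertex $v$. Let $d_x(v)$ be the sum of $x$ over the edges of $E$ at $v$ and the arcs with head $v$. For $\mathscr S=\{\{v\}\}$, inequality (20) reads $d_x(v)+t_v\ge1$. Setting inequalities to equality preserves total dual integrality [19, Theorem 22.2]. We do so for these inequalities, and substitute $t_v=1-d_x(v)$ in (1). It follows that the system

$$x\ge0,\qquad d_x(v)\le1\quad(v\in V),\qquad x(E[U])+\sum_{S\in\mathscr S}x(A[S])\le|U|-\lceil|\mathscr S|/2\rceil \tag{21}$$

is totally dual integral. Here $\mathscr S$ runs over the partitions of subsets $U$ of $V$, and $E[U]$ and $A[S]$ are the edges and arcs spanned by $U$ and $S$.

These are the matching forest inequalities of Giles [11], and we have obtained the theorem of [20]. If $A=\emptyset$, only partitions into singletons are needed, giving $x(E[U])\le\lfloor|U|/2\rfloor$. This is the theorem of Cunningham and Marsh [5].

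IV. *Matching forests under a polymatroid constraint.* Let $\rho$ be an integer submodular function on the subsets of $V$, with $\rho(\emptyset)=0$. *The polytope defined by (21) and $\sum_{v\in X}d_x(v)\le\rho(X)$ for $X\subseteq V$ has half-integer vertices.*

Before eliminating $t$ in III, add to $\mathscr C$ a second copy of the nonempty subsets of $V$, with constraints $t(X)\ge|X|-\rho(X)$. Place this copy outside $\mathscr P$, and declare its members disjoint from those of the first copy. The column of $t_v$ contributes at most 1 to (3) in each copy. In the second copy, (6)(a) holds with intersection and union and with $\varphi(X)=|V|^2-|X|^2$.

Half-sums that involve the second copy are not rounded, so they do not change the polyhedron. Corollary 1, applied to the face on which $d_x(v)+t_v=1$ for all $v$, gives the assertion. For $A=\emptyset$ it is closely related to the results of [4, 22].

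V. *Parity for strictly submodular functions.* Let $\mathscr C$ be a family of nonempty subsets of $V$, and let $\rho:\mathscr C\to\mathbb Z$. Suppose that for intersecting incomparable $S,T\in\mathscr C$, the sets $S\cap T$ and $S\cup T$ are in $\mathscr C$ and
$$\rho(S)+\rho(T)>\rho(S\cap T)+\rho(S\cup T).$$
Let $D$ be an integer $V\times n$ matrix with $\sum_v|D_{vj}|\le2$ for each $j$, and let the finite bounds be integer. *The system*

$$b\le x\le c,\qquad\sum_{v\in S}(Dx)_v\le\rho(S)\quad(S\in\mathscr C), \tag{22}$$

*together with its half-sums, all rounded, is totally dual integral and describes the convex hull of the integer solutions of (22).*

Take $\sigma\equiv-1$, $f=-\rho$, $\mathscr P=\mathscr C$, $K=\{1,\dots,n\}$, and $\mathscr M,J$ empty. With $R_1=S\cap T$ and $R_2=S\cup T$, the function $\Delta$ is a positive integer constant, so (6)(b) holds. If $D$ is the incidence matrix of a graph, (22) is a polymatroid parity problem. No representation of $\rho$ is required.

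VI. *Matchings in paving matroids.* Let $r\ge3$. Let $\mathscr H$ be a family of proper subsets of $V$, each of size at least $r$, any two of which share at most $r-3$ elements. Call a set independent if it has at most $r$ elements, and at most $r-1$ in each $H\in\mathscr H$. This defines a paving matroid.

In a graph on $V$, the matchings that cover an independent set are the integer solutions of

$$x\ge0,\qquad d_x(v)\le1\ \ (v\in V),\qquad d_x(H)\le r-1\ \ (H\in\mathscr H),\qquad d_x(V)\le r, \tag{23}$$

where $d_x(X):=\sum_{v\in X}d_x(v)$. *With its rounded half-sums, (23) is a totally dual integral description of the convex hull of these matchings.*

Make the choices of V, with $\mathscr C$ consisting of the singletons, the members of $\mathscr H$, and $V$. For crossing $H,H'$, let $R_1,\dots,R_k$ be $V$ and the singletons in $H\cap H'$. Then on the box
$$\Delta=r-2-|H\cap H'|+d_x\bigl(V\setminus(H\cup H')\bigr)\ge1,$$
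so (6)(b) holds. The intractable instances of [12, 16] are paving matroids of this form in which intersections of size $r-2$ are allowed.

## 4. Final remarks

The restrictions on crossing parity constraints cannot be omitted. Consider

$$x\ge0,\qquad2x(S)\ge|S|-1\quad(\emptyset\ne S\subseteq\{1,2,3\}), \tag{24}$$

with all constraints being parity constraints. Conditions (3) and (4) hold, and intersection and union give $\Delta=0$. With $\mathscr M=J=\emptyset$, only the requirement $\Delta\ge1$ in (6)(b) fails. With $\mathscr M=\mathscr C$ and $J=\emptyset$, only (5)(b) fails.

At $x=(\frac12,\frac12,\frac12)$ each member of $\mathscr C$ has slack 1, and no halvable set contains a bound. So this point satisfies all half-sums. But each integer solution of (24) has $x_1+x_2+x_3\ge2$. Hence (24) with its half-sums is not totally dual integral.

The Theorem shows that $\mathscr C$ need not be given as a family of sets. The order-theoretic form is a convenience, however, and not in itself a gain in generality. Assign to $S$ the set of all pairs $\{X,Y\}$ of non-disjoint members, with $X=Y$ allowed, such that $X\le S$ or $Y\le S$. Then $\le$ becomes inclusion and $\perp$ becomes disjointness. The gain comes from (3), (6) and the rounding in (7).

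We have not treated the algorithmic question of [18]. Nor do we claim that the system (7) is minimal, and Application II shows that many half-sums can be superfluous. It would be interesting to find a single local condition that contains both (6)(b) and (6)(c).
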